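# An Output-Sensitive Algorithm for Increasing the Weight of All Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge weights of a connected graph with $n$ nodes and $m$ edges can be raised at increasing, convex, piecewise linear costs, with $M$ pieces in total. We want the cheapest way to bring the minimum spanning tree weight to a target. Baïou and Barahona gave an $O(mn^5M)$ algorithm. We solve the problem for all targets in any given interval. For polynomially bounded integer slopes, a randomized version takes expected time $(M+N)^{1+o(1)}$, where $N$ is the number of weight changes in the answer. For one target this is $M^{1+o(1)}$, including the edge loads of an optimal dual solution. For arbitrary slopes there is a deterministic, strongly polynomial version. Under the Orthogonal Vectors hypothesis, $N$ cannot be replaced by the number of breakpoints of the optimal cost.

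**Keywords:** minimum spanning trees, parametric linear programming, principal partition, output-sensitive algorithms.

## 1. Introduction

Let $G=(V,E)$ be a connected loopless graph with $n\ge2$ nodes and $m$ edges. The weight of an edge $e$ can be raised from $w^0_e$ to any $w_e\ge w^0_e$ at cost $c_e(w_e)$. The function $c_e$ is increasing, convex and piecewise linear with $m_e$ pieces, and $c_e(w_e^0)=0$. Put $M=\sum_e m_e$ and $c(w)=\sum_e c_e(w_e)$. Let $\tau(w)$ be the weight of a minimum weight spanning tree (MWST). For a target $\lambda\ge\tau(w^0)$ the problem is

$$C(\lambda)=\min\{c(w):\ \tau(w)\ge\lambda,\ w\ge w^0\}.\tag{1}$$

For linear costs, Frederickson and Solis-Oba [8] computed $C$ in $O(n^3m^2\log(n^2/m))$ time. Baïou and Barahona [1] treated convex costs. Their parametric algorithm takes $O(mn^5M)$ time for the primal solution and $O(mn^6M)$ for the dual. Jüttner [12] applied parametric search to budgeted problems of this kind.

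Two related problems were recently solved in randomized almost-linear time. Chandrasekaran and Sagar [3] compute the cut hierarchy for one vector of polynomially bounded integer capacities. Fleischmann et al. [7] find $k$ disjoint spanning trees of minimum total weight. The latter is the dual of (1) when all slopes are one and the value of the packing is fixed to $k$.

The function $C$ is piecewise linear, and we call its pieces *segments*. We shall see that the optimal $w$ is unique at each breakpoint of $C$. For an interval $I$ of targets, let $N$ count the pairs formed by an edge and a bounded segment meeting $I$, such that the edge has different weights at the two ends of the segment. Up to a constant factor, $M+N$ is the size of the input plus the list of weight changes over $I$. We always have $N\le mM$, and $N=O(m)$ for one target.

We solve (1) for all $\lambda\in I$ within the following bounds, where $\tilde O$ hides powers of $\log M$.

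| Targets | Polynomially bounded integer slopes (randomized) | Arbitrary slopes (deterministic) |
|---|---|---|
| one | $M^{1+o(1)}$ | $\tilde O(M+n^2m)$ |
| an interval | $(M+N)^{1+o(1)}$ | $\tilde O(M+n^2(m+N))$ |

The randomized bounds are thus almost linear in input plus output. The same time gives the edge loads of optimal dual solutions, provided that there is one target or that no two edges share a breakpoint. Theorem 1 also gives a bound for the remaining case. Listing the trees of one dual solution costs a further $O(n^3m\log n)$ by [10]; we do not improve that step.

Calling the algorithm of [3] once per segment, or once per breakpoint of the edge costs, can take quadratic time even when $N=O(n)$. The new ingredient that avoids this is Lemma 4. It removes edges whose strength does not change, while preserving the strengths of all other edges. The recursion built on it follows Eppstein's offline MWST algorithm [6]. We also use decomposition by thresholds, as in Hochbaum [11], and Megiddo's parametric search [14].

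Section 2 recalls the dual linear program, and Section 3 collects known facts about strength. Section 4 shows how to follow strengths as capacities grow. Section 5 gives the algorithm, and Section 6 the conditional lower bound.

We use the following notation. For an edge set $X$, $r(X)$ is the size of a maximal forest in $X$, and $u(X)=\sum_{e\in X}u_e$. The set $\{e:s_e>k\}$ is written $\{s>k\}$, and similarly for other inequalities. Minors may have loops and parallel edges, and their isolated nodes are discarded. Arithmetic operations take unit time, and $M\ge2$.

## 2. The linear program and its dual

Let $w^0_e=b_e^1<\dots<b_e^{m_e}$ be the *breakpoints* of $c_e$. Let $0<d_e^1<\dots<d_e^{m_e}$ be the slopes that start at these points. The last piece is unbounded. With one variable per piece, (1) is a linear program [1]. Its dual has a variable $y_T$ for each spanning tree $T$:

$$\max\ \sum_T(\lambda-w^0(T))\,y_T-\sum_e\sum_{h<m_e}(b_e^{h+1}-b_e^h)\,\eta_e^h$$

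$$\text{subject to}\quad\sum_{T\ni e}y_T\le d_e^h+\eta_e^h\ \text{ for all } e,h,\qquad y,\eta\ge0,\qquad\eta_e^{m_e}=0 .$$

We call $z_e=\sum_{T\ni e}y_T$ the *load* of $e$, and we always take $\eta_e^h=\max\{0,z_e-d_e^h\}$. Let $c_e^-$ and $c_e^+$ be the left and right derivatives of $c_e$, with $c_e^-(w^0_e)=0$. By complementary slackness, a feasible $w$ and a vector $y\ge0$ are both optimal if

$$c_e^-(w_e)\le z_e\le c_e^+(w_e)\ \text{ for all }e,\qquad w(T)=\lambda\ \text{ whenever }y_T>0.\tag{2}$$

## 3. Related problems: strength and attack

The facts in this section belong to the theory of principal partitions; see Cunningham [4], Fujishige [9] and Narayanan [15]. We prove them in the form needed later.

### 3.1. Strength vectors

Let $H$ be a graph with capacities $u\ge0$. Consider $s\in[0,\infty]^{E(H)}$ with $s_e=0$ exactly when $u_e=0$. Put $x_e=u_e/s_e$, read as $0$ if $s_e\in\{0,\infty\}$. An edge set $X$ is *tight* if $x(X)=r(X)$. We call $s$ a *strength vector* if

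$$x(X)\le r(X)\quad\text{for every edge set }X,\tag{3}$$

$$\{s\ge k\}\text{ is tight for every }k>0.\tag{4}$$

The sets $\{s>k\}$ are then tight too. The numbers $x_e$ are the ideal loads of Thorup [17].

To construct $s$, give the value $0$ to edges of capacity zero and $\infty$ to all other loops, and remove these edges. In each component with at least two nodes, compute the *strength*

$$\sigma=\min_\Phi\frac{u(\delta(\Phi))}{|\Phi|-1}.$$

Here $\Phi$ ranges over the partitions of its nodes into at least two sets, and $\delta(\Phi)$ is the set of edges joining different sets. Take an optimal $\Phi$ with the most sets, put $s_e=\sigma$ on $\delta(\Phi)$, and recurse on the subgraphs induced by the sets of $\Phi$. The resulting nested family is the *canonical cut hierarchy* [3].

**Lemma 1.** *This construction gives a strength vector.*

*Proof.* Each set of $\Phi$ with at least two nodes induces a graph of strength at least $\sigma$, since otherwise splitting it would lower the ratio. So this graph is connected, and the values do not decrease along the recursion.

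Shrinking the sets of $\Phi$ gives a graph of strength $\sigma$ and total capacity $\sigma(|\Phi|-1)$. By the theorem of Tutte and Nash-Williams [19, 16], it has a fractional packing of spanning trees of value $\sigma$. This packing uses all the capacity. Hence $x$ on $\delta(\Phi)$ is a convex combination of spanning trees of the shrunk graph.

Choosing one such tree at each step of the recursion gives a forest that contains a spanning tree of every set of the hierarchy. The vector $x$ is a convex combination of these forests, which proves (3). Apart from loops, $\{s\ge k\}$ consists of the edges of positive capacity inside the maximal sets of strength at least $k$. This proves (4). ∎

### 3.2. The attack problem

For $0<k<\infty$, the attack problem in edge form is to minimize

$$f_{u,k}(X)=k\,r(X)-u(X).$$

**Lemma 2.** *Let $s$ be a strength vector. The minimum of $f_{u,k}$ is $\sum_e\min\{0,kx_e-u_e\}$, and both $\{s>k\}$ and $\{s\ge k\}$ attain it. Every minimizer is tight, contains $\{s>k\}$, and is disjoint from $\{0<s<k\}$.*

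*Proof.* By (3), $f_{u,k}(X)\ge\sum_{e\in X}(kx_e-u_e)$, with equality exactly when $X$ is tight. The term for $e$ is negative if $s_e>k$, positive if $0<s_e<k$, and zero otherwise. Now apply (4). ∎

Thus $\{s>k\}$ is the smallest minimizer, so the strength vector is unique. We write it as $s(H,u)$, or $s(u)$. The next lemma is the monotonicity argument of Topkis [18].

**Lemma 3.** *Let $u\le v$, let $X$ minimize $f_{u,k}$, and let $Y$ minimize $f_{v,k}$. Then $X\cap Y$ minimizes $f_{u,k}$, $X\cup Y$ minimizes $f_{v,k}$, $u=v$ on $X\setminus Y$, and*

$$r(X)+r(Y)=r(X\cap Y)+r(X\cup Y).$$

*Moreover $s(u)\le s(v)$.*

*Proof.* The number $f_{u,k}(X)+f_{v,k}(Y)-f_{u,k}(X\cap Y)-f_{v,k}(X\cup Y)$ is at most zero. It equals

$$k\,[r(X)+r(Y)-r(X\cap Y)-r(X\cup Y)]+(v-u)(X\setminus Y),$$

a sum of two nonnegative terms. So equality holds throughout. Taking the smallest minimizers gives $\{s(u)>k\}\subseteq\{s(v)>k\}$ for all $k>0$. ∎

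### 3.3. Computing a strength vector

We use two published algorithms for the hierarchy. Let the graph have $m'\le M$ edges and at most $n$ nodes.

* **(A)** For real capacities, Kolmogorov's deterministic algorithm [13] takes $O(n^2m'\log n)$ operations.
* **(B)** Suppose that the capacities are integers bounded by a polynomial in $M$, and fix $a>0$. The algorithm of [3, Theorem 1.1] is correct with probability at least $1-M^{-a}$. It uses $\tilde O(m')$ expected operations and $\tilde O(1)$ maximum flows. Each network has $\tilde O(m')$ arcs and integer capacities $M^{O(1)}$. With the flow algorithm of [2], the expected time is $m'M^{o(1)}$.

## 4. Strengths under increasing capacities

### 4.1. Removing edges of constant strength

Suppose that a set $F$ of edges keeps the strength $k$ while the capacities grow. For attack problems with a parameter below $k$ we could contract $F$, and for a parameter above $k$ we could delete it. But the strengths of other edges may pass through $k$, so we need one minor that serves both cases.

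**Lemma 4.** *Let $u\le v$ and $0<k<\infty$. Put*

$$B=\{s(v)>k\},\qquad F=\{e:s_e(u)=s_e(v)=k\}.$$

*Let $J\subseteq F$ satisfy $r(B\cup J)=r(B\cup F)=r(B)+|J|$. Obtain $H'$ from $H$ by contracting $J$ and deleting $F\setminus J$. Then $u=v$ on $F$. Moreover, for every $q$ with $u\le q\le v$, the vector $s(H',q)$ is the restriction of $s(H,q)$ to $E(H')$.*

*Proof.* Put $A=\{s(u)\ge k\}$. Since $s(u)\le s(v)$, we have $A\setminus B=F$. So $u=v$ on $F$ by Lemmas 2 and 3.

Let $s=s(H,q)$ and $x=q/s$. Define

$$Z=A\cup\{s>k\},\qquad D=Z\cap B.$$

Since $\{s>k\}\subseteq B$, the set $Z$ is the disjoint union of $D$ and $F$. Lemma 3 for $u\le q$ shows that $Z$ minimizes $f_{q,k}$. Lemma 3 for $q\le v$, applied to $Z$ and $B$, shows that $D$ also minimizes $f_{q,k}$, and that

$$r(Z)-r(D)=r(B\cup F)-r(B)=|J|.$$

Both $Z$ and $D$ are tight by Lemma 2. Hence $x(F)=|J|$.

By submodularity, $r(X\cup J)=r(X)+|J|$ for every $X\subseteq B$. In particular $r(D\cup J)=r(Z)$, so $D\cup J$ spans $F$. The rank function of $H'$ is $r'(X)=r(X\cup J)-|J|$. Therefore

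$$r'(X)=r(X)\ \text{ if }X\subseteq B,\qquad r'(X)=r(X\cup F)-|J|\ \text{ if }D\subseteq X\subseteq E(H').\tag{5}$$

We check (3) in $H'$. For $X\subseteq E(H')$, submodularity and (5) give

$$\begin{aligned}
r'(X)&\ge r'(X\cap D)+r'(X\cup D)-r'(D)\\
&=r(X\cap D)+r(X\cup Z)-r(Z)\\
&\ge x(X\cap D)+x(X\cup Z)-x(Z)=x(X).
\end{aligned}$$

To check (4), let $Y=\{s\ge h\}$ with $h>0$. If $h>k$, then $Y\subseteq B$, and $Y$ stays tight by (5). If $h\le k$, then $Y\supseteq Z$, and (5) gives

$$r'(Y\setminus F)=r(Y)-|J|=x(Y\setminus F).$$

So the restriction of $s$ is the strength vector of $H'$. ∎

Often only the strengths in a *window* $[\alpha,\beta]$ matter, where $0<\alpha\le\beta<\infty$. Define the truncation

$$[s_e]=\begin{cases}0&\text{if }s_e<\alpha,\\ s_e&\text{if }\alpha\le s_e\le\beta,\\ \infty&\text{if }s_e>\beta.\end{cases}$$

**Lemma 5.** *Let $H$ have $m'\le M$ edges, and let $u\le v$. From $s(H,u)$ and $s(H,v)$ one can build, in $O(m'\log M)$ time, a minor $H'$ with edge set $\{e:[s_e(H,u)]\ne[s_e(H,v)]\}$ such that*

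$$[s_e(H',q)]=[s_e(H,q)]\qquad\text{for all }e\in E(H')\text{ and }u\le q\le v.$$

*Proof.* Run Kruskal's algorithm in nonincreasing order of $s(v)$. Among edges with the same value, scan first those with $s_e(u)=s_e(v)$. Let $T$ be the forest obtained.

For $k\in[\alpha,\beta]$, take $B$ and $F$ as in Lemma 4. If $F\neq\emptyset$, the edges scanned before $F$ are exactly those of $B$, so the lemma applies with $J=T\cap F$. Its application leaves the other strengths unchanged. It also leaves Kruskal's decisions on the other edges unchanged, because it contracts edges of $T$ and deletes edges outside $T$. We can therefore apply it for all $k\in[\alpha,\beta]$ in turn, with the same $T$.

In the resulting graph, contract $A=\{s(u)>\beta\}$ and delete $\{s(v)<\alpha\}$. This gives $H'$, which has the stated edge set. All the contractions and deletions can be done in one pass.

Choose $0<\epsilon<\alpha$ so that $s(v)$ has no value in $[\alpha-\epsilon,\alpha)$, and let $k\in[\alpha-\epsilon,\beta]$. The smallest minimizer $\{s(q)>k\}$ contains $A$ and avoids $\{s(v)<\alpha\}$. The last contraction and deletion replace the attack function by $X\mapsto f_{q,k}(X\cup A)-f_{q,k}(A)$. Hence $\{s(H',q)>k\}=\{s(H,q)>k\}\cap E(H')$. As this holds for all such $k$, the truncated values agree. ∎

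### 4.2. The tracing procedure

Let $0=u^0\le u^1\le\dots\le u^L$ be capacities on $G$, with $L\le M$, and put $s^i=s(G,u^i)$. Assume that any $u^i_e$ can be found in $O(\log M)$ time. For a fixed window, a *change* is a pair $(e,i)$ with $[s_e^{i-1}]\ne[s_e^i]$. Let $\Delta$ be the number of changes. We list them by calling Trace$(G,0,L)$.

**Trace$(H,a,b)$**

* **Step 1.** Compute $s(H,u^a)$ and $s(H,u^b)$.
* **Step 2.** Build the minor $H'$ of Lemma 5. If it has no edges, return.
* **Step 3.** If $b=a+1$, report $(e,b,[s_e(H,u^b)])$ for each edge $e$ of $H'$. Otherwise put $i=\lfloor(a+b)/2\rfloor$ and call Trace$(H',a,i)$ and Trace$(H',i,b)$.

**Lemma 6.** *The procedure reports exactly the changes $(e,i)$, with their values $[s_e^i]$. The graphs treated in Step 1 have $O(m+\Delta\log M)$ edges in total. The remaining work is $O(\log M)$ for each of these edges.*

*Proof.* Put $E_{ab}=\{e:[s^a_e]\ne[s_e^b]\}$. By Lemma 3, $e\in E_{ab}$ exactly when there is a change $(e,i)$ with $a<i\le b$.

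By induction and Lemma 5, every call satisfies $E(H)\supseteq E_{ab}$, and $[s(H,u^i)]=[s^i]$ on $E(H)$ for $a\le i\le b$. Consequently $E(H')=E_{ab}$, and the reports are correct.

At one depth of the recursion the ranges $a<i\le b$ are disjoint, so the graphs $H'$ have at most $\Delta$ edges together. Each is passed to at most two calls, and the depth is $O(\log M)$. ∎

For a window $[k,k]$ the truncated values lie in $\{0,k,\infty\}$, so $\Delta\le2m$.

## 5. Producing the primal and dual vectors

### 5.1. The primal vectors

Let $t_1<\dots<t_L$ be the distinct breakpoints of all the edge costs. Put $u_e(t)=c_e^+(t)$ for $t\ge w_e^0$, and $u_e(t)=0$ otherwise. The vectors $u^0=0$ and $u^i=u(t_i)$ form a sequence as in Section 4.2.

Let $\bar k=\min_e s^L_e$. Let $k_1<\dots<k_K=\bar k$ be the distinct values $s^i_e$ in $(0,\bar k]$, and put $k_0=0$. For $k\le\bar k$ define

$$w_e^-(k)=\min\{t_i:s_e^i\ge k\}\quad(k>0),\qquad w_e^+(k)=\min\{t_i:s_e^i>k\}\quad(k\ge0).$$

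The second set can be empty only for $k=\bar k$. In that case we put $w_e^+(k)=\Theta$, an arbitrary number larger than $t_L$.

Note that $w^+(0)=w^0$. Write $w^j=w^+(k_j)$ and $\lambda_j=\tau(w^j)$. Then $w^-(k_j)=w^{j-1}$. Finally, put $X_w(t)=\{e:w_e\le t\}$.

**Lemma 7.** *Let $0<k\le\bar k$. A vector $w\ge w^0$ minimizes $c(w)-k\tau(w)$ if and only if $X_w(t)$ minimizes $f_{u(t),k}$ for all $t\ge t_1$. Both $w^-(k)$ and $w^+(k)$ are minimizers. If $k\notin\{k_1,\dots,k_K\}$, the minimizer is unique.*

*Proof.* An MWST has $r(X_w(t))$ edges of weight at most $t$. Therefore

$$\tau(w)=(n-1)t_1+\int_{t_1}^\infty\big(n-1-r(X_w(t))\big)\,dt .$$

Also $c_e(w_e)=\int_{t_1}^{w_e}u_e(t)\,dt$. Together these give

$$c(w)-k\tau(w)=-k(n-1)t_1+\int_{t_1}^\infty\big(f_{u(t),k}(X_w(t))-f_{u(t),k}(E)\big)\,dt .$$

Both $w^-(k)$ and $w^+(k)$ are at least $w^0$. For $w^-(k)$, Lemma 3 gives $X_w(t)=\{s(u(t))\ge k\}$. For $w^+(k)$, the set $X_w(t)$ is $\{s(u(t))>k\}$ if $t<\Theta$, and $E=\{s^L\ge k\}$ otherwise. By Lemma 2, both vectors minimize the integrand for every $t$. The integrand is a right-continuous step function, so every other minimizer must do the same.

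The set $X_w(t)$ contains no edge with $u_e(t)=0$. If $k$ is not one of the $k_j$, Lemma 2 therefore forces $X_w(t)=\{s(u(t))>k\}$ for all $t\ge t_1$. This determines $w$. ∎

**Lemma 8.** *The segments of $C$ are $[\lambda_{j-1},\lambda_j)$ for $j<K$, and $[\lambda_{K-1},\infty)$ for $j=K$. Segment $j$ has slope $k_j$. On it, linear interpolation between $w^{j-1}$ and $w^j$ gives optimal solutions with $\tau(w)=\lambda$, where $\Theta$ is taken large enough if $j=K$. For $0\le j<K$, $w^j$ is the only optimal solution for the target $\lambda_j$.*

*Proof.* We have $w^{j-1}\le w^j$, and the two vectors differ exactly on

$$R_j=\{e:s_e^i=k_j\text{ for some }i\}\ne\emptyset .$$

Both minimize $c-k_j\tau$, so

$$k_j(\lambda_j-\lambda_{j-1})=c(w^j)-c(w^{j-1})>0.\tag{6}$$

For $0\le\theta\le1$, put $\lambda=(1-\theta)\lambda_{j-1}+\theta\lambda_j$ and $w=(1-\theta)w^{j-1}+\theta w^j$. Concavity of $\tau$ gives $\tau(w)\ge\lambda$. Convexity of $c$ gives $c(w)\le c(w^{j-1})+k_j(\lambda-\lambda_{j-1})$. By Lemma 7, every $w'\ge w^0$ satisfies

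$$c(w')\ge c(w^{j-1})+k_j(\tau(w')-\lambda_{j-1}).$$

Hence $w$ is optimal, $\tau(w)=\lambda$, and $w$ minimizes $c-k_j\tau$. By (6), $\lambda_K\to\infty$ as $\Theta\to\infty$, so the last segment is unbounded.

Finally, let $j<K$ and $k_j<k<k_{j+1}$. An optimal solution for $\lambda_j$ has cost $c(w^j)$ and MWST weight at least $\lambda_j$. It therefore minimizes $c-k\tau$, whose only minimizer is $w^+(k)=w^j$. ∎

Thus $N=\sum|R_j|$, summed over the bounded segments meeting $I$. Each weight increases through at most $L$ values, so

$$N\le m\min\{K,L\}\le mM .$$

The number $N$ can be much smaller. Take a spanning tree $e_1,\dots,e_{n-1}$ of any $G$. Give $e_j$ original weight $0$, slope $j$ up to weight $j$, and slope $n$ afterwards. Give the other edges original weight $n$ and slope $n$. Then $K,L\ge n$, while $N\le2(n-1)$.

Let $\alpha$ and $\beta$ be the slopes of the first and last segments meeting $I$. For this window, an edge has one change for each distinct value of $s_e^i$ in $[\alpha,\beta]$, and at most one more. Hence

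$$\Delta\le N+2m,\tag{7}$$

where the second $m$ accounts for the unbounded segment.

### 5.2. Locating a target

**Lemma 9.** *The slope $k^*$ of the segment containing a given $\lambda$ can be found by computing strength vectors of minors with $O(m\log^3M)$ edges in total, and $O(m\log^4M)$ other operations.*

*Proof.* First we show how to compare $k^*$ with a given $k\in(0,\bar k]$; other values of $k$ need no test. A run of Trace with window $[k,k]$ gives $w^-(k)$ and $w^+(k)$. By Lemma 8,

$$k^*<k\iff\tau(w^-(k))>\lambda,$$

$$k^*\le k\iff k=\bar k\ \text{ or }\ \tau(w^+(k))>\lambda .$$

By Lemma 6, this test treats $O(m\log M)$ edges.

Following Megiddo [14], we now run Trace with the unknown window $[k^*,k^*]$, one depth at a time. The run uses $k^*$ only to compare it with the numbers computed in Step 1. One depth produces $O(m)$ such numbers. After sorting them, a binary search with $O(\log M)$ tests settles all these comparisons. Thus $O(\log^2M)$ tests suffice for the whole run.

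Since $k^*$ is one of the values $s^i_e$, the run reports it. So it occurs among the computed numbers, and a test detects the equality. ∎

### 5.3. The dual vectors

Number all $M$ pieces in nondecreasing order of their left endpoints. Let piece $p$ belong to the edge $e_p$. Let $\gamma_p$ be its slope minus the preceding slope of that edge, taken as zero for a first piece. Put

$$\hat u^p_e=\sum_{l\le p,\ e_l=e}\gamma_l .$$

The sequence $\hat u^0,\dots,\hat u^M$ refines $u^0,\dots,u^L$ and raises one capacity at a time. Define

$$\rho_p(k)=\min_X\{k\,r(X)+\hat u^p(E\setminus X)\},\qquad\zeta_p=\rho_p-\rho_{p-1},\qquad z_e=\sum_{p:\,e_p=e}\zeta_p .$$

This is a greedy solution of a network reinforcement problem, as in [4].

**Lemma 10.** *For $k=k_j$, the vector $z=z(k)$ is the load vector of a packing $y$ of spanning trees of value $k$. Every such $y$ is an optimal dual solution for all targets in segment $j$.*

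*Proof.* Consider the vectors $\zeta\in\mathbb R^M$ with

$$0\le\zeta\le\gamma,\qquad\sum_{p:\,e_p\in X}\zeta_p\le k\,r(X)\quad\text{for all }X\subseteq E.\tag{8}$$

By Edmonds [5], they form a polymatroid in which $\{1,\dots,p\}$ has rank $\rho_p(k)$, and the greedy vector of successive rank differences belongs to it. So $\zeta(k)$ satisfies (8).

Since $k\le\bar k$, the set $E$ minimizes $f_{u^L,k}$. Hence $z(E)=\rho_M(k)=k(n-1)$. Together with (8), this puts $z/k$ in the spanning tree polytope, which proves the first claim.

Let $w$ be the solution of Lemma 8 for a target $\lambda$ in segment $j$. Take $t\ge t_1$, put $X=X_w(t)$, and choose $p$ with $\hat u^p=u(t)$. By Lemma 7,

$$\zeta_1+\dots+\zeta_p=k\,r(X)+\hat u^p(E\setminus X).$$

On the left, the pieces of edges in $X$ contribute at most $k\,r(X)$. The others contribute at most $\hat u^p(E\setminus X)$. So both bounds are attained, and by (8) the later pieces of edges in $X$ have $\zeta_l=0$. It follows that

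$$z(X)=k\,r(X),\qquad z_e\le u_e(t)\ \text{ if }w_e\le t,\qquad z_e\ge u_e(t)\ \text{ if }w_e>t .$$

Taking $t=w_e$ gives $z_e\le c_e^+(w_e)$. If $w_e>w_e^0$, taking $t$ just below $w_e$ gives $z_e\ge c_e^-(w_e)$; otherwise that bound is trivial.

The equation $z(X)=k\,r(X)$ shows that every tree with $y_T>0$ has $r(X_w(t))$ edges in $X_w(t)$, for every $t$. Such a tree is an MWST, so $w(T)=\lambda$. Thus (2) holds. ∎

Put $\hat s^p=s(G,\hat u^p)$, and let $\hat\Delta$ be the number of changes of the refined sequence.

**Lemma 11.** *From the output of Trace for the refined sequence, all the piecewise linear functions $z_e$ on $[\alpha,\beta]$ can be computed in $O((M+\hat\Delta)\log M)$ time.*

*Proof.* The reports give the increasing chain of sets $X_p=\{\hat s^p>\alpha\}$. One sweep over $p$, with a union–find structure, gives all the numbers $r(X_p)$ and $\hat u^p(E\setminus X_p)$. These determine $\rho_p(\alpha)$.

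By Lemma 2,

$$\rho_p(k)=\sum_{e:\,\hat u^p_e>0}\hat u_e^p\min\{1,k/\hat s_e^p\}.$$

So the right derivative of $\rho_p$ at $\alpha$ is $r(X_p)$, by (4). At a point $k$ its slope drops by $\hat u^p(\{\hat s^p=k\})/k$.

If $\hat s_e^{p-1}=\hat s_e^p=k$, then $\hat u_e^{p-1}=\hat u_e^p$ by Lemma 4, and the terms for $e$ cancel in $\zeta_p$. Every other term with $k\in[\alpha,\beta]$ comes from a reported change $(e,p)$. Thus there are at most $2\hat\Delta$ such terms over all $p$. Sorting them and grouping by $e_p$ gives the functions $z_e$. ∎

Let $\mu$ be the largest number of edges with a breakpoint at the same weight. Each original step is refined into at most $\mu$ steps. By Lemma 3, an edge changes in one of them only if it changes in the original step. Therefore

$$\hat\Delta\le\min\{\mu\Delta,\ mM\},\qquad\text{and}\qquad\hat\Delta\le2m\ \text{ if }\alpha=\beta.\tag{9}$$

### 5.4. The algorithm

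The input includes a closed interval $I\subseteq[\tau(w^0),\infty)$, possibly unbounded.

* **Step 0.** Sort the breakpoints, tabulate each $c_e$ at its own breakpoints, and compute $\bar k$.
* **Step 1.** Use Lemma 9 to find the slopes $\alpha,\beta$ at the ends of $I$. If $I$ is unbounded, put $\beta=\bar k$.
* **Step 2.** Run Trace on $u^0,\dots,u^L$ with window $[\alpha,\beta]$. Sort the reports $(e,i,k)$ of each edge by $i$. The first one gives the starting weight $w_e^-(\alpha)=t_i$.
* **Step 3.** For each report $(e,i,k)$ with $k<\infty$, record that $w_e$ goes from $t_i$ to $t_{i'}$ along the segment of slope $k$. Here $i'$ is the index in the next report of $e$; if there is none, use the symbol $\Theta$ in place of $t_{i'}$. Sort these records by $k$. Obtain the ends of the segments from $\tau(w^-(\alpha))$ and (6).
* **Step 4.** If dual solutions are wanted, run Trace on $\hat u^0,\dots,\hat u^M$ with the same window and apply Lemma 11.

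### 5.5. Complexity analysis

**Theorem 1.** *Let $G$ be connected and loopless, with increasing, convex, piecewise linear costs having $M$ pieces in total. Let $I$ and $N$ be as above.*

*(a) Optimal solutions of (1) for all $\lambda\in I$, given by a starting vector and a list of weight changes, can be produced deterministically in $\tilde O(M+n^2(m+N))$ operations. If the slopes are integers bounded by a polynomial in $M$, a randomized algorithm produces them in expected time $(M+N)^{1+o(1)}$, and is correct with high probability.*

*(b) For one target, an optimal primal solution and the loads of an optimal dual solution take $\tilde O(M+n^2m)$ operations. For slopes as in (a), the randomized algorithm takes expected time $M^{1+o(1)}$. The trees of the dual solution can be listed in a further $O(n^3m\log n)$ operations.*

*(c) The loads of optimal dual solutions for all $\lambda\in I$, given as piecewise linear functions of the slope of $C$, can be produced within the bounds of (a) with $N$ replaced by $\min\{\mu(m+N),mM\}$.*

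*Proof.* Correctness follows from Lemmas 6 and 8–11. By Lemmas 6 and 9 and inequality (7), Steps 0–3 compute strength vectors of minors with

$$O(m\log^3M+N\log M)$$

edges in total. They use $O((M+N)\log^4M)$ other operations. Every positive capacity in these minors is an input slope, so (A) and (B) apply and give the two bounds in (a).

With (B), there are polynomially many calls, each on at most $m$ edges, whatever the subroutine returns. A large enough constant $a$ therefore makes all calls correct with high probability. It also makes the contribution of failed runs to the expected time negligible.

Step 4 is bounded in the same way, using Lemma 11 and (9). This proves (c). It also proves the first two claims of (b), since $N\le m$ and $\alpha=\beta$ for one target.

Finally, the algorithm of Gabow and Manu [10] finds a maximum fractional packing of spanning trees in $O(n^3m\log n)$ operations. Apply it with capacities $z(k)$. By Lemma 10 the packing has value $k$ and uses all the capacity, so it is an optimal dual solution. ∎

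## 6. A conditional lower bound

If only the function $C$ is wanted, one might hope to replace $N$ by the number $K$ of segments. We give evidence against this.

The Orthogonal Vectors problem asks whether two lists of $\nu$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list. The Orthogonal Vectors hypothesis [20] says that there is no $\epsilon>0$ for which this takes $O(\nu^{2-\epsilon})$ time for every $D=O(\log\nu)$.

**Theorem 2.** *Let $0<\epsilon\le1$. Suppose that the slopes of $C$ can be listed in $O((M+K)^{2-\epsilon})$ time for simple graphs with integer cost slopes of size $O(M^3)$. Then Orthogonal Vectors can be solved in $O((\nu(D+\log\nu))^{2-\epsilon})$ time, and the hypothesis is false.*

*Proof.* Let the lists be $a^0,\dots,a^{\nu-1}$ and $Q$. By repeating vectors we may assume that $\nu=2^h\ge2$. Let $i_1,\dots,i_h$ be the binary digits of $i$, least significant first. Put

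$$W=2D+2,\qquad\theta_i=W\Big(4^{h+1}+\sum_{j=1}^h i_j4^j\Big),\qquad B=2\nu\theta_0 .$$

Note that $\nu(\theta_i+W)\le B$.

*The graph.* There is a root $o$, a node for each $q\in Q$, and $D+h$ hubs. Each hub is joined to $o$ by its own path of $\nu$ edges of capacity $B$, and by a *control edge*. These form the cycle of the hub. Each node $q$ is joined

* to $o$, with capacity $B+\theta_0$;
* to each hub $\ell\le D$ with $q_\ell=1$, with capacity $2$;
* to each hub $D+j$, with capacity $W4^j$.

Let $g_\ell\le\nu W4^h$ be the total capacity between hub $\ell$ and $Q$.

At stage $i=0,\dots,\nu-1$, hub $\ell\le D$ is *on* if $a^i_\ell=1$, and hub $D+j$ is on if $i_j=1$. The control edge of hub $\ell$ has capacity $\nu(\theta_i+W-1)$ if the hub is on, and $\nu(\theta_i-1)-g_\ell$ if it is off. These numbers lie in $(0,B]$.

We check that they never decrease. From stage $i$ to stage $i+1$, some digit $j$ becomes $1$ and the lower digits become $0$. So $\theta_{i+1}-\theta_i\ge2W4^{j-1}$. A hub that is switched off has $g_\ell\le\nu W4^{j-1}$. Its control capacity therefore changes by

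$$\nu(\theta_{i+1}-\theta_i-W)-g_\ell\ge0 .$$

All other control capacities increase.

Put $w^0=0$. Let the slope of $c_e$ on $[i,i+1)$ be the capacity of $e$ at stage $i$, and let it be $2B$ on $[\nu,\infty)$. These costs are convex, $M=\Theta(\nu(D+h))$, and the largest slope is $16W\nu^3=O(M^3)$.

*The strengths.* We claim that the strength vector at stage $i$ has the following values, listed in decreasing order of type:

1. $B+\theta_i+W-1$ on the cycle of each hub that is on;
2. $B+\theta_i+2\,a^i\!\cdot q$ on the edge $qo$ and the edges from $q$ to hubs that are on;
3. $B+\theta_i-1$ on the cycle of each hub that is off, and on its edges to $Q$.

Let $x$ be the capacities divided by these values. On a cycle of type 1, $x$ is at most $1$ and sums to $\nu$. After contracting these cycles, the edges of type 2 at a node $q$ are parallel, and $x$ sums to $1$ on them.

After contracting those too, the control edge of a hub that is off is parallel to its edges to $Q$. Together they have capacity $\nu(\theta_i-1)\le B$. Counting them as one edge, we again have a cycle on which $x$ is at most $1$ and sums to $\nu$.

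On each of these graphs, $x$ is thus a convex combination of spanning trees. Combining the trees as in Lemma 1 proves (3) and (4), and hence the claim.

*The answer.* The last capacities all equal $2B$, so $\bar k\ge2B$. By Lemma 8, the slopes of $C$ are exactly $\bar k$ and the values listed above. Hence $K\le\nu(D+3)+1=O(M)$.

Different numbers $\theta_i$ are at least $2W$ apart. So $B+\theta_i$ is a slope of $C$ if and only if $a^i$ is orthogonal to some $q\in Q$. The list of slopes therefore decides the instance. ∎
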